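# Tight Additive Hardness for Chain-Constrained Spanning Trees and Three Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a spanning tree of an $n$-vertex graph must respect upper bounds on a chain of cuts. If the bounds can be met, they can be met in polynomial time up to an additive $O(\log n)$. We prove that this is optimal unless P = NP: for some $c>0$, it is NP-hard to distinguish feasible instances from those in which every spanning tree exceeds some bound by at least $c\log n$. This holds even in cactus graphs.

The proof uses a gadget of size $2^{O(s)}$ in which many choices of weight one behave like a single choice of weight $s$. The same idea settles the computational version of Beck's three permutations problem. For three permutations of $n$ elements, it is NP-hard to distinguish discrepancy at most $2$ from discrepancy $\Omega(\log n)$, which matches the algorithm of Bohus. As a consequence, average response time in broadcast scheduling is NP-hard to approximate within some logarithmic factor.

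**Keywords:** network design, spanning trees, discrepancy, hardness of approximation

## 1 Introduction

Side constraints on a spanning tree usually make feasibility NP-hard, so the basic question is how much they must be relaxed before an efficient algorithm exists. For degree bounds the answer is one unit, by theorems of Fürer and Raghavachari [10] and Singh and Lau [22]. The question is harder when an edge can lie in many constraints. The simplest such setting places the bounds on a chain of cuts.

Multiplicative violation is by now well understood. Olver and Zenklusen [17] achieved a factor of $9$ for chains. Klein and Olver [12] obtained a constant factor for laminar families, and Blauth and Zenklusen [4] did so with no loss in cost. A recent preprint [18] on the strong thin tree conjecture gives a constant factor for all cuts at once. For chains, Nägele and Zenklusen [15] achieve a factor of $1+\epsilon$ in randomized quasi-polynomial time.

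For additive violation, the best guarantee in terms of $n$ is the $O(\log n)$ of Bansal, Khandekar, Könemann, Nagarajan and Peis [2]. It holds for all laminar families, with no loss in cost. On the other side, Olver and Zenklusen [17, Theorem 1.2] state that violation $\Omega(\log n/\log\log n)$ is NP-hard to avoid.

That lower bound needs a qualification. The reduction in [17, Section 3.3] iterates a product construction $m$ times on an instance with $m$ columns, so its output has exponential size. If the iteration is stopped earlier, the argument gives NP-hardness for every *constant* violation. It gives the bound $\Omega(\log n/\log\log n)$ under the Exponential Time Hypothesis (ETH). We know of no polynomial-time reduction giving an unbounded violation for chains.

The difficulty is that each further unit of violation costs a factor equal to the size of the hard instance. Our construction pays only a constant factor per unit, and this closes the gap.

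### 1.1 Our results

An instance of the *chain-constrained spanning tree problem* consists of a connected graph $G=(V,E)$ on $n$ vertices, sets $\emptyset\ne S_1\subsetneq S_2\subsetneq\dots\subsetneq V$, and positive integer bounds $b_1,b_2,\dots$. The *violation* of a spanning tree $T$ is the least $v\ge0$ such that
$$|T\cap\delta(S_i)|\le b_i+v\qquad\text{for all } i.$$
A *cactus* is a connected graph in which each edge lies on at most one cycle. Logarithms are to base $2$.

**Theorem 1.1.** *There is a constant $c>0$ such that it is NP-hard to distinguish instances having a spanning tree of violation $0$ from instances in which every spanning tree has violation at least $c\log n$. This holds even if $G$ is a cactus.*

Together with [2], this shows that unless P = NP, the best additive guarantee in polynomial time is $\Theta(\log n)$. The conclusion applies to chains and to laminar families, with or without costs.

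One might hope to do better when the bounds are small, for instance by replacing $\log n$ with the logarithm of the largest bound. Combining our construction with the product of [17] rules this out under ETH.

**Theorem 1.2.** *Assume ETH. For every $\epsilon>0$ there is $c>0$ such that no polynomial-time algorithm distinguishes minimum violation $0$ from minimum violation at least $c\log n$, even on cactus instances whose bounds are all at most $(\log n)^{2+\epsilon}$. In particular, for any fixed $\gamma<1/2$, no polynomial-time algorithm guarantees violation $O(B^\gamma)$ on feasible instances, where $B$ is the largest bound.*

### 1.2 Three permutations

Chain constraints are closely related to a classical problem in discrepancy theory. For a colouring $\chi:X\to\{-1,1\}$ and a set $A\subseteq X$, write $\chi(A)=\sum_{a\in A}\chi(a)$. The *discrepancy* of a collection of permutations of $X$ is the minimum over $\chi$ of the largest value of $|\chi(A)|$, where $A$ ranges over all prefixes of the permutations.

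Two permutations always have discrepancy at most $1$, and Beck conjectured a constant bound for three. Bohus [5] gave a polynomial-time algorithm achieving $O(\log n)$ for any fixed number of permutations of $n$ elements. Newman, Neiman and Nikolov [16] disproved the conjecture by constructing three permutations of discrepancy $\Omega(\log n)$; see also Franks [9].

These results leave open whether an algorithm can do better on inputs that *have* a good colouring. Charikar, Newman and Nikolov [6] answered the analogous question for general set systems. For permutations, Bansal, Charikar, Krishnaswamy and Li [1] proved hardness with a gap that grows with the number of permutations. We obtain a gap of the optimal order with three.

**Theorem 1.3.** *Given three permutations of $n$ elements, it is NP-hard to distinguish discrepancy at most $2$ from discrepancy at least $\frac1{35}\log n$.*

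Thus, unless P = NP, the best approximation ratio for any fixed number $k\ge3$ of permutations is $\Theta(\log n)$. The value $2$ cannot be lowered. Discrepancy $1$ means that positions $2i-1$ and $2i$ of each permutation have opposite colours, and this is a bipartiteness test.

The authors of [1] also found a connection between permutations and *broadcast scheduling*. In this problem a server broadcasts at most one page in each time slot. A request for a page, released in slot $r$, is served in the first slot $t\ge r$ in which that page is broadcast. Its response time is $t-r+1$, and the goal is to minimize the average response time.

For this problem, [1] gives an $\tilde O(\log^{3/2}n)$-approximation and an $\Omega(\log n)$ integrality gap. It also gives $\Omega(\log^{1/2-\epsilon}n)$ hardness, under an assumption stronger than P $\ne$ NP. Their connection, applied to Theorem 1.3, raises the hardness to the order of their integrality gap.

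**Corollary 1.4.** *There is a constant $c>0$ such that it is NP-hard to approximate average response time in broadcast scheduling within a factor of $c\log n$, where $n$ is the number of requests.*

Theorems 1.1 and 1.2 are proved in Section 2, and the other two results in Section 3.

## 2 The reduction

As in [17], we pass through the *chain-constrained partition problem*. We need only the following special case. There are *points* $1,\dots,\ell$ with positive integer bounds $b_1,\dots,b_\ell$. There are also $q$ *jobs*, each having two disjoint nonempty intervals of points as its *options*.

A *selection* picks one option of every job. The *load* of a point is the number of jobs whose selected option contains it. The violation of a selection is the least $v\ge 0$ such that each point $i$ has load at most $b_i+v$. The *span* of a job is the smallest interval containing both of its options.

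In Section 2.1 we produce a large gap for this problem.

**Theorem 2.1.** *Given a 3-CNF formula with $m$ clauses and an integer $p\ge1$, one can construct in time polynomial in $m$ and $2^p$ a partition instance with $O(16^p m)$ points and jobs, and with all bounds at most $2p$. Its minimum violation is $0$ if the formula is satisfiable, and at least $p/4$ otherwise.*

In Section 2.2 we transfer the gap to spanning trees.

**Theorem 2.2.** *Given a partition instance with $\ell$ points and $q\ge1$ jobs, one can construct in polynomial time a chain-constrained spanning tree instance with the same minimum violation. Its graph is a cactus on $n$ vertices, where $\ell<n=O(q^2\ell)$. If every point lies in the span of at most $\kappa$ jobs, then the new bounds are at most $\max_i b_i+2\kappa+1$.*

Theorem 1.1 follows by taking $p=\lceil\log m\rceil$. The partition instance then has $O(m^5)$ points and jobs, so the reduction runs in polynomial time and $n=O(m^{15})$. The gap is at least $\frac14\log m=\Omega(\log n)$.

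### 2.1 The gap construction (proof of Theorem 2.1)

Fix an integer $s\ge1$. Let $W$ be the set of binary strings with fewer than $s$ zeros and fewer than $s$ ones, including the empty string. Let
$$Z=\{w\beta : w\in W,\ \beta\in\{0,1\}\}\setminus W .$$
Then $W$ and $Z$ are the internal nodes and the leaves of a binary tree, in which the children of $w$ are $w0$ and $w1$. Strings in $W$ have length at most $2s-2$, so $|Z|=|W|+1\le 2^{2s-1}$.

For $z\in Z$ and $\beta\in\{0,1\}$, define
$$A_\beta(z)=\{w\in W: w\beta\text{ is a prefix of }z\}.$$
The size of $A_\beta(z)$ is the number of occurrences of $\beta$ in $z$, which is at most $s$.

This set system and the next lemma appear in Pálvölgyi's work on indecomposable coverings [20]. They are related to an example of Hoffman in discrepancy theory (see [14]).

**Lemma 2.3.** *For every $f:W\to\{0,1\}$ there are $z\in Z$ and $\beta\in\{0,1\}$ such that $|A_\beta(z)|=s$ and $f(w)=\beta$ for all $w\in A_\beta(z)$.*

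*Proof.* Start at the empty string, and move from $w$ to its child $wf(w)$ until a leaf $z$ is reached. Some symbol $\beta$ occurs exactly $s$ times in $z$. The set $A_\beta(z)$ consists of the nodes at which the walk appended $\beta$. □

To see how we use the lemma, regard each $w\in W$ as a job that goes to side $f(w)$. Either side can be left empty, by taking $f$ constant. But dividing the jobs between the sides gains nothing, since one side always attains its maximum possible load $s$. So the jobs together act like one indivisible job of weight $s$.

We plug these heavy jobs into a clause gadget of the kind used for graph balancing by Ebenlendr, Krčál and Sgall [7].

**Preparing the formula.** If a variable has $t\ge2$ occurrences, replace them by new variables $x_1,\dots,x_t$, and add the clauses $\neg x_j\vee x_{j+1}$, with indices modulo $t$. This preserves satisfiability. The new formula has $O(m)$ variables and clauses. Every clause $C$ has $|C|\in\{2,3\}$ literals, and every literal occurs at most twice.

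**Points.** Set $s=2p$.

- For each literal $\lambda$, create a *block* $K_\lambda$ of consecutive points. The block is a copy of $Z$ in lexicographic order, and each of its points has bound $s$.
- For each clause $C$, create one point with bound $(|C|-1)p$.

The blocks and clause points are placed on the line in any order. For a variable $x$, we call $K_x$ and $K_{\neg x}$ its blocks $0$ and $1$.

**Jobs.**

- For each variable $x$ and each $w\in W$, there is a *variable job*. Its option $\beta\in\{0,1\}$ consists of the points $z$ in block $\beta$ of $x$ that have $w\beta$ as a prefix. This is a nonempty interval.
- For each clause $C$ and each literal $\lambda\in C$, there are $p$ *clause jobs*. One option of each is the whole block $K_\lambda$, and the other is the point of $C$.

There are $O(4^s m)=O(16^p m)$ points and jobs.

**Satisfiable formulas.** Fix a satisfying assignment. Send all jobs of each variable to the block of its false literal. If this is block $\beta$, then its point $z$ receives load $|A_\beta(z)|\le s$.

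In each clause choose one true literal, and send its $p$ clause jobs to its block. Send the other $(|C|-1)p$ jobs of the clause to the clause point. The block of a false literal receives no clause jobs. The block of a true literal receives no variable jobs and at most $2p=s$ clause jobs. Hence all bounds hold.

**Unsatisfiable formulas.** Consider a selection with violation $v$. For each variable, apply Lemma 2.3 to the options selected by its jobs. It shows that one of the variable's two blocks contains a point with load $s$ from variable jobs alone. Choose one such block and declare its literal false. This defines a truth assignment.

A clause job that selects a block covers all its points. So at most $v$ clause jobs select the block of any false literal.

Some clause $C$ has only false literals. At least $|C|(p-v)$ of its jobs then select the clause point, and therefore
$$|C|(p-v)\le(|C|-1)p+v .$$
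This gives $p\le(|C|+1)v\le4v$. □

### 2.2 From intervals to spanning trees (proof of Theorem 2.2)

We represent each job by a cycle with one long edge for each option. The rest of the cycle is subdivided so finely that deleting one of its pieces is useless. This subdivision idea comes from [17, Section 3.1].

**The graph.** Let $R=q+1$. Each vertex will have a *position* in $\{0,\dots,\ell R\}$. With an interval of points $\{a,\dots,a'\}$ we associate the *segment* of positions from $(a-1)R$ to $a'R$.

Start with a *backbone* path that has one vertex at each position, in increasing order. For each job, consider the segment of its span. Join the backbone vertex at its left end to a new vertex at its right end by two paths, one for each option. All internal vertices of these paths are new.

The path of an option traverses the segment of that option by a single *long* edge. Elsewhere it advances one position at a time, by *short* edges.

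Each job thus gives a cycle that meets the rest of the graph in one vertex. The graph is a cactus, and its spanning trees are obtained by deleting exactly one edge from each cycle. The number of vertices is more than $\ell$ and at most $1+(2q+1)\ell R=O(q^2\ell)$.

**The chain.** For $1\le t\le\ell R$, let $S_t$ be the set of vertices at positions less than $t$. Because of the backbone, these sets are nonempty, proper and strictly increasing. Point $i$ *owns* the $R$ cuts $S_t$ with $(i-1)R<t\le iR$.

Let $q_i$ be the number of jobs whose span contains $i$, and let $d_i\le q_i$ be the number of options containing $i$. Every cut owned by $i$ is crossed by exactly $1+2q_i$ edges. The long edges among them are those of the $d_i$ options containing $i$. Give each such cut the bound $b_i+e_i$, where
$$e_i=1+2q_i-d_i$$
is the number of its other edges. These bounds are at most $\max_i b_i+2\kappa+1$.

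**From a selection to a tree.** Delete the long edge of every unselected option. In a cut owned by $i$, the number of tree edges is $e_i$ plus the load of $i$. So the tree has the same violation as the selection.

**From a tree to a selection.** A spanning tree $T$ contains at least one long edge of each job. Select a corresponding option.

At most $q$ short edges are missing from $T$, and each of them crosses only one cut of the chain. Since $R>q$, each point $i$ owns a cut from which no short edge is missing. The number of edges of $T$ in this cut is at least $e_i$ plus the load of $i$. So the violation of the selection is at most that of $T$. □

### 2.3 Small bounds (proof of Theorem 1.2)

Choose $\eta\in(0,1)$ with $(2+3\eta)/(1-\eta)<2+\epsilon$. Given a formula with $m$ clauses, set
$$p=\lceil\eta\log m\rceil,\qquad d=\lceil m^{1-\eta}\rceil .$$
Let $\mathcal I$ be the instance from Theorem 2.1. It has $\ell\ge2$ points and $q$ jobs, with $\ell,q=O(m^{1+4\eta})$.

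We apply the product construction of [17, Section 3.3]. The points of the new instance are the sequences $(i_1,\dots,i_d)\in[\ell]^d$ in lexicographic order, with bounds $b_{i_1}+\dots+b_{i_d}$. For each sequence $y$ of length less than $d$, we make a copy of all jobs of $\mathcal I$. In this copy, an option $J$ becomes the interval of all sequences that begin with $y$ and whose next entry lies in $J$.

The load of $(i_1,\dots,i_d)$ is the sum over $h$ of the load of $i_h$ in the copy indexed by $(i_1,\dots,i_{h-1})$. If $\mathcal I$ has a selection of violation $0$, then using it in every copy gives violation $0$.

If the formula is unsatisfiable, then under any selection, every copy has a point that exceeds its bound by at least $p/4$. Choosing $i_1,\dots,i_d$ in turn to be such points shows that the violation is at least $dp/4$.

The product has $\ell^d$ points and at most $q\ell^d$ jobs, and each point lies in at most $dq$ spans. Theorem 2.2 therefore gives a cactus instance with
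$$d\le\log n=O(d\log m).$$
Its bounds are at most $2dp+2dq+1=O(m^{2+3\eta})$, which is at most $(\log n)^{2+\epsilon}$ for large $m$. Its gap $dp/4$ is at least $c\log n$, for some $c>0$ depending only on $\eta$.

A polynomial-time algorithm distinguishing the two cases would decide satisfiability in time $n^{O(1)}=2^{o(m)}$. By the sparsification lemma [11], this contradicts ETH.

For the last assertion of the theorem, choose $\epsilon$ with $\gamma(2+\epsilon)<1$. Then $B^\gamma=o(\log n)$ on these instances. □

## 3 Hardness for three permutations

Discrepancy constraints are two-sided and have no right-hand sides, and each element can be used only three times. We first build a version of the heavy job that respects these restrictions.

### 3.1 A two-valued gadget

Let $W$, $Z$ and $A_\beta(z)$ be as in Section 2.1, and put $N=|W|$. Consider three recursive traversals of the tree $W\cup Z$.

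- Traversal $0$ (preorder) visits a node, then its $0$-subtree, then its $1$-subtree.
- Traversal $1$ (inorder) visits the node between its two subtrees.
- Traversal $2$ (postorder) visits the node after its two subtrees.

Let $w^r_1,\dots,w^r_N$ be the elements of $W$ in the order of traversal $r$. For $z\in Z$, let $Q_r(z)$ be the set of elements of $W$ that traversal $r$ visits before $z$. It is a prefix of $w^r_1,\dots,w^r_N$.

**Lemma 3.1.** *For $z\in Z$ and $\beta\in\{0,1\}$, the set $Q_\beta(z)$ is the disjoint union of $Q_{\beta+1}(z)$ and $A_\beta(z)$.*

*Proof.* A node that is not an ancestor of $z$ precedes $z$ in all three traversals or in none. An ancestor in $A_0(z)$ precedes $z$ only in traversal $0$. An ancestor in $A_1(z)$ precedes $z$ exactly in traversals $0$ and $1$. □

Lemmas 2.3 and 3.1 already give a short proof of the lower bound of [16]. Under any colouring of $W$, two prefixes have sums differing by $s$. So the three orders have discrepancy at least $s/2\ge\frac14\log N$.

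For a reduction we also need colourings of small discrepancy. We therefore add $N+s$ new elements $u_1,\dots,u_{N+s}$, with indices read modulo $N+s$. The *gadget* consists of these elements together with $W$. For $r\in\{0,1,2\}$, define its *list* $\Lambda_r$ and its *port* $P_r$ by
$$\Lambda_r=(w^r_1,\,u_{rs+1},\,w^r_2,\,u_{rs+2},\,\dots,\,w^r_N,\,u_{rs+N}),$$
$$P_r=\{u_{(r-1)s+1},\dots,u_{rs}\}.$$
For each $r$, the list $\Lambda_r$ and the port $P_r$ partition the gadget.

For $\sigma\in\{-1,1\}$, the *pure colouring of value $\sigma$* gives colour $\sigma$ to every $u_i$ and colour $-\sigma$ to all of $W$. Under it, colours alternate along each list, and every port has sum $\sigma s$.

The next lemma says that any colouring that keeps the lists roughly balanced looks pure at the ports.

**Lemma 3.2.** *Let $\chi$ be a colouring of the gadget in which every prefix of every list has sum at most $\Delta$ in absolute value. Then there is $\sigma\in\{-1,1\}$ such that*
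$$|\chi(P_r)-\sigma s|\le4\Delta\qquad\text{for } r=0,1,2 .$$

*Proof.* Define $f:W\to\{0,1\}$ by $\chi(w)=(-1)^{f(w)}$, and take $z$ and $\beta$ from Lemma 2.3. Then $\chi(A_\beta(z))=(-1)^\beta s$.

Let $k=|Q_{\beta+1}(z)|$. By Lemma 3.1, $|Q_\beta(z)|=k+s$. The first $2(k+s)$ elements of $\Lambda_\beta$ form the set
$$Q_\beta(z)\cup\{u_{\beta s+1},\dots,u_{(\beta+1)s+k}\}.$$
The first $2k$ elements of $\Lambda_{\beta+1}$ form its subset
$$Q_{\beta+1}(z)\cup\{u_{(\beta+1)s+1},\dots,u_{(\beta+1)s+k}\}.$$
The difference of these two sets is $A_\beta(z)\cup P_{\beta+1}$. Setting $\sigma=-(-1)^\beta$, we obtain
$$|\chi(P_{\beta+1})-\sigma s|\le2\Delta .$$

The sum $\chi(\Lambda_r)+\chi(P_r)$ is the total over the gadget, so it does not depend on $r$. Since $|\chi(\Lambda_r)|\le\Delta$, any two port sums differ by at most $2\Delta$. The lemma follows. □

### 3.2 NP-hardness (proof of Theorem 1.3)

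We reduce from monotone one-in-three satisfiability [21]. We are given $m$ triples of variables, and ask for an assignment in which every triple has exactly one true variable.

**A system of equations.** Introduce one more variable $y$. For each triple $\{a,b,c\}$, write the equation
$$a+b+c+y=0$$
over $\{-1,1\}$. The negation of a solution is again a solution, so we may assume $y=1$. Hence the system is solvable exactly when the given instance is.

Next we separate the occurrences. For each variable $x$ with $t$ occurrences, including $y$, introduce variables $x_1,\dots,x_t$ and $x'_1,\dots,x'_t$. We impose three classes of equations.

- Class $0$ contains $x_j+x'_j=0$, for all $x$ and $j$.
- Class $1$ contains $x'_j+x_{j+1}=0$, for all $x$ and $j$, with indices modulo $t$.
- Class $2$ contains each original equation twice. The $j$th occurrence of $x$ is replaced by $x_j$ in one copy, and by $x'_j$ in the other.

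Classes $0$ and $1$ force $x_1=\dots=x_t=-x'_1=\dots=-x'_t$, so solvability is preserved. The new system has $8m$ variables, and each equation has two or four distinct variables. Every variable occurs in exactly one equation of each class.

**The permutations.** Let $s=\lceil17\log(16m)\rceil$, and take one copy of the gadget for each variable. The number of elements is
$$n=8m(2N+s)\le16m\cdot4^s .$$
This is polynomial in $m$, and $\log n\le 2s+s/17=35s/17$.

For $r\in\{0,1,2\}$, the permutation $\pi_r$ begins with the lists $\Lambda_r$ of all gadgets, one after another. It continues with one segment for each equation of class $r$. This segment interleaves the ports $P_r$ of the variables in the equation: first one element from each port, then a second from each, and so on. Every element appears exactly once in $\pi_r$.

**Solvable systems.** Give each gadget the pure colouring of the value of its variable. Each $\pi_r$ then splits into consecutive groups of two or four elements, each with sum zero. So the discrepancy is at most $2$.

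**Unsolvable systems.** Suppose that a colouring $\chi$ has all prefix sums at most $D$ in absolute value, where $D<s/17$. Every contiguous segment of a permutation then has sum at most $\Delta=2D$ in absolute value. So Lemma 3.2 assigns a value $\sigma_x\in\{-1,1\}$ to each variable $x$.

Consider an equation with variable set $U$. Its segment is the union of at most four ports, and therefore
$$s\,\Bigl|\sum_{x\in U}\sigma_x\Bigr|\le\Delta+4\cdot4\Delta=34D<2s .$$
The sum on the left is an even integer, so it is zero. Thus $\sigma$ solves the system, a contradiction.

The discrepancy is therefore at least $s/17\ge\frac1{35}\log n$. □

### 3.3 Broadcast scheduling (proof of Corollary 1.4)

The encoding of permutations by broadcast instances is due to Bansal, Charikar, Krishnaswamy and Li [1]. We give a self-contained version.

Take permutations $\pi_0,\pi_1,\pi_2$ from Section 3.2. The number $n$ of elements is even, and each element will be a page. Let $M=n^8$. A request of *weight* $w$ stands for $w$ identical requests, and the *cost* of a schedule is its total response time.

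**The instance.** Divide the initial part of the time axis into consecutive periods $I_1,F_1,\dots,I_7,F_7$, with $|I_j|=n/2+2$ and $|F_j|=n^{j+1}$.

- In each slot of $F_j$, release a *filler* request of weight $M/n^{j+1}$ for a new page.
- For $j\le6$, *round $j$* uses the permutation $\pi_{\lceil j/2\rceil-1}$. For $t\le n/2$, the $t$th slot of $I_j$ releases requests for the elements in positions $2t-1$ and $2t$ of this permutation. Each has weight $M/n^{j+2}$.

There are $O(n^8)$ requests, counted with multiplicity. So the corollary follows from Theorem 1.3 and the next lemma.

**Lemma 3.3.** *If the permutations have discrepancy at most $2$, there is a schedule of cost at most $19M$. If there is a schedule of cost at most $gM$, where $g\ge1$, the permutations have discrepancy $O(g)$.*

*Proof.* Take a colouring of discrepancy at most $2$. Serve each filler in its release slot, at a total cost of $7M$.

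During $I_j$, broadcast the elements of colour $(-1)^j$ in the order of round $j$, or in any order if $j=7$. Put the $i$th of them in slot $i+1$ of $I_j$. They fit, since there are at most $n/2+1$ of them.

The $i$th element of a colour has position at most $2i+2$, so its round-$j$ request has been released by the time it is broadcast. Elements of the other colour are broadcast in $I_{j+1}$. Each request of round $j$ therefore has response time at most $n^{j+1}+n+4\le2n^{j+1}$. So each of the six rounds costs at most $2M$, which proves the first claim.

Now take a schedule of cost at most $gM$. In the rest of the proof we count requests without multiplicity. A request contributes its weight to the cost for each slot at whose end it is pending. By averaging, $F_j$ contains a slot $\tau_j$ at whose end at most $g$ requests of weight at least $M/n^{j+1}$ are pending. All fillers released by then have such a weight, and so do the requests of round $j-1$. Put $\tau_0=0$.

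Let $\tau_{j-1}<t\le\tau_j$. Every slot of $[t,\tau_j]$ outside $I_j$ releases a filler, and all but $g$ of these fillers are served within $[t,\tau_j]$. Hence
$$\#\{\text{broadcasts of elements in }[t,\tau_j]\}\le|I_j\cap[t,\tau_j]|+g. \tag{1}$$

Let $X_j$ be the set of elements broadcast in $(\tau_{j-1},\tau_j]$. For $j\le 6$, let $Y_j\subseteq X_j$ be the set of elements whose round-$j$ request is served by $\tau_j$. From (1) and the choice of $\tau_{j+1}$,
$$|X_j|,\ |X_{j+1}|\le n/2+3g,\qquad |Y_j\cup X_{j+1}|\ge n-g .$$
It follows that $Y_j$, $X_j$ and the complement of $X_{j+1}$ differ from one another in $O(g)$ elements. So, up to $O(g)$ elements, $Y_j$ equals $X_1$ for odd $j$ and the complement of $X_1$ for even $j$.

Colour the elements according to membership in $X_1$. The requests for the last $2h$ elements of round $j$ are released within the last $h+2$ slots of $I_j$. By (1), at most $h+3g$ of these elements belong to $Y_j$.

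Each permutation is used in one odd round and one even round. Its suffix of length $2h$ therefore contains at most $h+O(g)$ elements of each colour. So all suffix sums, and hence all prefix sums, are $O(g)$ in absolute value. □

## 4 Conclusions

Unless P = NP, the logarithmic losses for chain-constrained spanning trees and for three permutations are necessary. We have not determined the leading constants.

For spanning trees, Theorem 1.2 gives only a lower bound on the violation as a function of the largest bound $B$. Can violation $B^{1/2+o(1)}$ be achieved in polynomial time? When $B\ge\log^2n$, the algorithm of [2] already achieves $O(\sqrt B)$.

For $k$ permutations, our result is tight only when $k$ is fixed. The known upper bound on the discrepancy is $O(\sqrt k\log n)$, and its tightness in both parameters is listed as open in [3].

Finally, three permutations are closely connected to bin packing [8], where an additive $O(\log n)$ guarantee is known [13] and constant additive error was recently shown to be NP-hard [19]. Our reduction does not transfer directly, because a bin may combine items in ways that the permutations do not control. It would be interesting to find a version of Lemma 3.2 that withstands such combinations.

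## References

[1] N. Bansal, M. Charikar, R. Krishnaswamy and S. Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. *SODA*, 2014.

[2] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan and B. Peis. On generalizations of network design problems with degree bounds. *Mathematical Programming*, 2013. arXiv:1003.2977.

[3] N. Bansal and A. Nikolov. Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140, 2026.

[4] J. Blauth and R. Zenklusen. A framework for cost-preserving rounding with applications to laminar thin trees. arXiv:2611.18399, 2026.

[5] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1990.

[6] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[7] T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica*, 2014.

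[8] F. Eisenbrand, D. Pálvölgyi and T. Rothvoß. Bin packing via discrepancy of permutations. *SODA*, 2011. arXiv:1007.2170.

[9] C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102, 2018.

[10] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 1994.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[12] N. Klein and N. Olver. Thin trees for laminar families. *FOCS*, 2023. arXiv:2304.07674.

[13] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.

[14] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

[15] M. Nägele and R. Zenklusen. A new dynamic programming approach for spanning trees with chain constraints and beyond. *SODA*, 2019. arXiv:2301.09340.

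[16] A. Newman, O. Neiman and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. *FOCS*, 2012.

[17] N. Olver and R. Zenklusen. Chain-constrained spanning trees. *Mathematical Programming*, 2018. Numbering refers to the version dated January 30, 2020.

[18] OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, 2026.

[19] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[20] D. Pálvölgyi. Indecomposable coverings with concave polygons. *Discrete & Computational Geometry*, 2010.

[21] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[22] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 2015.
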